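# Stationary Stochastic Convex Programming: Conserved Quantities and Prices without Strict Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of expected cost per period over stationary nonanticipative plans in $R^n$, for an arbitrary convex normal integrand in an arbitrary ergodic environment. The only further assumption is that the optimal value is finite. We show that, modulo the directions in which the state can be steered, a stationary plan is determined by a nonrandom vector of at most $n$ conserved quantities. This vector acts as a hidden first stage. We deduce that a dual problem has a solution and no gap, and we obtain necessary and sufficient optimality conditions. The multipliers are a measurable stationary price and an integrable multiplier for the conserved quantities. They support an optimal plan against all one-period decisions that satisfy the induced linear equations and can be sustained within compact random sets at integrably bounded cost. Examples show that these restrictions and the second multiplier cannot be dropped, and that the price need not be integrable.

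## 1. Introduction

Rockafellar and Wets [1] traced the singular multipliers of a two-stage stochastic convex program to its induced constraints. They proved that integrable multipliers exist under strict feasibility and relatively complete recourse, and noted that the latter can always be arranged by making the induced constraints explicit. Here we develop such a theory for programs that run forever in a stationary environment, without assuming strict feasibility.

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space and $\theta$ an invertible, ergodic, measure-preserving transformation. Let $\mathcal F_0$ be a sub-$\sigma$-field containing the null sets, such that $\mathcal F_t=\theta^{-t}\mathcal F_0$ increases with $t$. Write $E_t$ for conditional expectation given $\mathcal F_t$. For a random object $\xi$ put $\xi_t=\xi\circ\theta^t$ and $\xi_+=\xi\circ\theta$. (Sequences denoted by $y_t,w_t,\delta_t$ need not be of this form.) Relations between random objects hold almost surely. The rules on measurable multifunctions and selections in [2, Chap. 14] are used without comment.

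Let $f:\Omega\times R^n\times R^n\to(-\infty,+\infty]$ be a convex normal integrand with respect to $\mathcal F_1$. The value $f(a,b)$ is the cost of moving from state $a$ to state $b$, and infinite values represent constraints. A *stationary plan* is an $\mathcal F_0$-measurable random vector $x$ such that $f(x,x_+)$ has an integrable positive part. The problem is

$$\mathbf P\qquad\text{minimize } F(x)=Ef(x,x_+)\ \text{ over all stationary plans } x.$$

We assume throughout that $v=\inf\mathbf P$ is finite.

By a *technology* we mean an $\mathcal F_1$-measurable multifunction $G$, with nonempty compact convex values in $R^n\times R^n$, such that

(1.1) the projection $K$ of $G$ on the first factor is $\mathcal F_0$-measurable, and $G\subset K\times K_+$;

(1.2) $f\le\varphi$ on $G$ for some integrable $\varphi\ge0$.

Condition (1.1) is relatively complete recourse within $G$: every state in $K$ has a successor in $K_+$, whatever is observed next. We do not require $\operatorname{dom}f$ to be a technology. Each stationary plan defines the one-point technology $\{(x,x_+)\}$, and the convex hull of two technologies is again one.

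A *transition* of $G$ is a pair $(a,b)\in G$ with $a$ measurable for $\mathcal F_0$ and $b$ for $\mathcal F_1$. A *plan* of $G$ is an adapted sequence with $(y_t,y_{t+1})\in G_t$ for $t\ge0$. A stationary plan $x$ *belongs* to $G$ if $(x,x_+)\in G$, and it is a *center* of $G$ if also $x\in\operatorname{ri}K$. The subspace parallel to $K$ is the *direction space* of $G$.

We call $G$ *connected* if it has a center $\bar x$ such that every $\mathcal F_0$-measurable $a\in\operatorname{ri}K$ starts a plan of $G$ with $y_t-\bar x_t\to0$ in probability. No rate or uniform margin is involved.

**THEOREM 1.** *Among the direction spaces of connected technologies there is a largest one, $W$. There exist a stationary plan $\bar x$, an integer $0\le d\le n$, and $\mathcal F_0$-measurable vectors $e^1,\dots,e^d$, almost surely linearly independent modulo $W$, such that every stationary plan has the form*

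$$x=\bar x+w+\sum_{j=1}^d z^je^j,\qquad w\in W,\quad z\in R^d\ \text{nonrandom}.\tag{1.3}$$

*Moreover, $\bar x+\sum z^je^j$ is a stationary plan for all $z$ near $0$.*

Let $A=\bar x+W+\operatorname{span}\{e^j\}$, and let $\Pi:A\to R^d$ be the random affine map that reads off the coefficients $z$. Stationarity thus induces the linear equations

$$a\in A,\qquad \Pi_+b=\Pi a.\tag{1.4}$$

A transition is *admissible* if it is a transition of some technology all of whose points satisfy (1.4). The admissible transitions form a convex set, stable under pasting along events in $\mathcal F_0$, and they include all the pairs $(x,x_+)$. If some technology contains such a pair in its interior, then $W=R^n$, $d=0$, and (1.4) is void (§4).

For an $\mathcal F_0$-measurable $p\in R^n$ and $\rho\in L^1(\mathcal F_0;R^d)$, define the Lagrangian

$$L(x,a,b;p,\rho)=E\big\{E_0[f(a,b)-p_+\cdot(b-x_+)]+p\cdot(a-x)+\rho\cdot(\Pi a-\Pi x)\big\},\tag{1.5}$$

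where $x$ is a stationary plan and $(a,b)$ is admissible. We call $(p,\rho)$ a *multiplier pair* if, for all such arguments, $E_0|p_+\cdot(b-x_+)|<\infty$ and the variable in braces has an integrable negative part. When the individual terms are integrable, (1.5) reduces to

$$E[f(a,b)+p\cdot a-p_+\cdot b+\rho\cdot(\Pi a-z)],\qquad z=\Pi x.$$

This is the Lagrangian of a one-period recourse problem with first-stage decision $z$. In general $x$ also serves as the origin from which nonintegrable values are measured. The dual problem is

$$\mathbf D\qquad\text{maximize } \inf_{x,a,b}L(x,a,b;p,\rho)\ \text{ over all multiplier pairs}.$$

Taking $(a,b)=(x,x_+)$ shows that $\sup\mathbf D\le\inf\mathbf P$. Our main result follows.

**THEOREM 2.** *If $\inf\mathbf P$ is finite, then $\inf\mathbf P=\max\mathbf D$.*

In §4 we derive Kuhn–Tucker conditions from this theorem. We also give a dual problem involving one period only, valid when $\operatorname{dom}f$ is a connected technology.

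Stationary support prices appear in the deterministic growth theory of Gale [3]. The stochastic theory was founded by Radner [4] and Evstigneev [5]; see also Arkin and Evstigneev [6] and Evstigneev and Flåm [7]. These are the closest results known to us. They concern essentially bounded plans and rest on a uniform condition of Slater type, which the economic models obtain from free disposal and an expansible plan. For finite horizons, Pennanen and Perkkiö [8] admit unbounded strategies, under continuity of the value function and a recourse condition.

A uniform Slater condition supplies a multiplier in $(L^\infty)^*$, whose singular part is then discarded. Without it there may be no such multiplier to start from. The price must solve an equation of cohomological type, and this can be unsolvable even for bounded quadratic data. Theorems 1 and 2 say that, once the induced constraints are imposed, this obstruction is confined to the $d$ coordinates $z$.

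Several ideas below are borrowed. The use of recourse to remove singular multipliers comes from [1] and [5]. Enlarging a dual domain by convergence in probability is familiar from Kramkov and Schachermayer [9]. The equations (1.4) are in the spirit of facial reduction [10], and (3.2) is a dissipation inequality in the sense of Willems [11]. The drift arguments are of Foster's type [12], and (2.3) resembles the estimates for Neveu's special functions [13].

## 2. Steering and conserved quantities

Let $G$ be a technology with center $\bar x$ and direction space $V$. After translating by $(\bar x,\bar x_+)$, we may suppose that $\bar x=0$. The gauge $\gamma$ of $K$ is then finite and sublinear on $V$, and $\gamma<1$ exactly on $\operatorname{ri}K$.

A *path* from an $\mathcal F_0$-measurable $y\in V$ is an adapted sequence with $y_0=y$ and $(y_t,y_{t+1})\in cG_t$ for all $t$. Here the *scale* $c$ is any finite, positive, $\mathcal F_0$-measurable variable. Note that $\gamma_t(y_t)\le c$. By (1.1), a path can be *frozen* at any time $t$, that is, continued with $(y_r,y_{r+1})\in\gamma_t(y_t)G_r$ for $r\ge t$. Its gauge then never exceeds $\gamma_t(y_t)$. Define

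$$N(y)=\operatorname*{ess\,inf}_{\text{paths from }y}\ \limsup_{t\to\infty}E_0\gamma_t(y_t).\tag{2.1}$$

Paths can be pasted along countable $\mathcal F_0$-partitions, so the infimum is attained to within any $\varepsilon>0$.

**LEMMA 1.** (i) *$N(y)\le E_0\gamma_t(y_t)$ for every path from $y$ and every $t$.*

(ii) *$N(y+y')\le N(y)+N(y')$, and $N(\alpha y)=\alpha N(y)$ for $\mathcal F_0$-measurable $\alpha\ge0$.*

(iii) *If $(y,y_+)\in cG$ for a constant $c$, then $N(y)$ is almost surely constant.*

*Proof.* Assertion (i) follows by freezing, and (ii) by adding, scaling and pasting paths.

For (iii), put $Y=N(y)\le c$. Take a path from $y$, of scale $c'$, that attains (2.1) to within $\varepsilon$. Form a new path that first moves from $y$ to $y_+$. On $\{c'_+\le k\}$ it then follows the shift of the chosen path, and elsewhere it follows $y\circ\theta^t$. Its scale is $\max(c,k)$, so Fatou's lemma gives

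$$Y\le E_0Y_++\varepsilon+c\,\mathbb P(c'_+>k\mid\mathcal F_0).$$

Hence $Y\le E_0Y_+$, and equality holds because the means agree. It follows that $E(Y_+-Y)^2=EY_+^2-EY^2=0$. By ergodicity $Y$ is constant. ∎

The next theorem converts qualitative steering into a summability estimate. This estimate will take the place of strict feasibility.

**THEOREM 3.** *For a technology $G$ with center $0$, the following are equivalent.*

(a) *Every $\mathcal F_0$-measurable $a\in\operatorname{ri}K$ starts a plan of $G$ tending to $0$ in probability.*

(b) *$N$ vanishes identically.*

(c) *For every stationary plan $x$ belonging to $G$ and every $\mathcal F_0$-measurable $a\in\operatorname{ri}K$, there exist a plan with $y_0=a$, an adapted sequence $\delta_t\in(0,1]$ decreasing to $0$, and an $\mathcal F_0$-measurable $\kappa>0$, such that*

$$(y_t,y_{t+1})\in(1-\delta_t)(x_t,x_{t+1})+\delta_tG_t,\tag{2.2}$$

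$$E\Big[\kappa\sum_{t\ge0}\delta_t\,\lambda\circ\theta^t\Big]\le E\lambda\quad\text{for every random variable }\lambda\ge0.\tag{2.3}$$

*Proof.* Assume (a). A plan tending to $0$ in probability has $\gamma_t(y_t)\to0$ in probability, since the gauges are stationary, and also $\gamma_t(y_t)\le1$. Lemma 1(i) gives $N(a)=0$, and (b) follows by homogeneity. Taking $x=0$ shows that (c) implies (a). We now assume (b) and prove (c).

*A contracting maneuver.* Choose finitely many $\mathcal F_0$-measurable vectors in $V$ whose convex hull contains $K$. Each starts a path with $\limsup E_0\gamma_t(y_t)<1/2$. Hence there are an event $B\in\mathcal F_0$ of positive probability, a constant $c\ge1$ and an integer $k\ge1$ with the following properties. On $B$, these paths have scale at most $c$ and satisfy $E_0\gamma_k(y_k)\le1/2$, and $\gamma(-x)\le c$.

Take convex combinations, scale, and freeze at time $k$. We find that on $B$ every $\mathcal F_0$-measurable $w\in K$ starts a path lying in $c\gamma(w)G_t$ for all $t$, with

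$$\gamma_t(w_t)\le\zeta\,\gamma(w)\ \ (t\ge k),\qquad 0\le\zeta\le c,\qquad E_0\zeta\le\tfrac12.\tag{2.4}$$

The shift of this maneuver is available at each time $t$ with $\theta^t\omega\in B$.

*Construction of the plan.* Let $\tau_0<\tau_1<\cdots$ be the first, $(k+1)$st, $(2k+1)$st, … of the times $t\ge0$ with $\theta^t\omega\in B$. They are finite stopping times, and $\tau_{j+1}\ge\tau_j+k$. Put $\varepsilon=1/(8c)$ and $\beta=1/(8c^2)$. We maintain a representation

$$y_t=(1-\delta_t)x_t+\delta_tw_t,\qquad \alpha:=1-\gamma_t(w_t)>0.$$

Start with $\delta=1$ and $w=a$, and keep $w$ frozen until $\tau_0$. At time $\tau_j$ there are two cases.

If $\gamma(w)\le1/2$, replace $\delta$ by $(1-\varepsilon)\delta$ and $w$ by $(w-\varepsilon x)/(1-\varepsilon)$. This leaves $y$ unchanged, and the new gauge is at most $(1/2+\varepsilon c)/(1-\varepsilon)\le3/4$. Keep $w$ frozen until $\tau_{j+1}$.

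If $\gamma(w)>1/2$, leave $\delta$ unchanged. Until $\tau_{j+1}$, let $w$ follow the combination of a frozen path, with weight $1-\beta\alpha$, and the maneuver (2.4), with weight $\beta\alpha$. Its transitions lie in $G_t$, because

$$(1-\beta\alpha+\beta\alpha c)\gamma(w)\le\gamma(w)+\alpha/2<1.$$

The value $\alpha'$ on arrival at $\tau_{j+1}$ satisfies $\alpha'\ge\alpha[1+\beta\gamma(w)(1-\zeta)]$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$E[\log(\alpha'/\alpha)\mid\mathcal F_{\tau_j}]\ge\beta/4-\beta^2c^2=\beta/8.\tag{2.5}$$

With $\delta_t$ denoting the value after any replacement at time $t$, we have (2.2).

Let $\delta^{(j)},\alpha^{(j)}$ be the values on arrival at $\tau_j$, and put $\Psi_j=\delta^{(j)}(2/\varepsilon-\log\alpha^{(j)})\ge0$. In the first case

$$\Psi_{j+1}\le(1-\varepsilon)\delta^{(j)}(2/\varepsilon+\log4)\le\Psi_j-(2-\log4)\delta^{(j)}.$$

Together with (2.5), this gives $E[\Psi_{j+1}\mid\mathcal F_{\tau_j}]\le\Psi_j-\beta\delta^{(j)}/8$ in both cases. Also $\Psi_0\le2/\varepsilon-\log(1-\gamma(a))$. Therefore $E_0\sum_j\delta^{(j)}<\infty$. In particular $\delta_t\downarrow0$, and

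$$U:=E_0\sum_{t\ge0}\delta_t\,1_B\circ\theta^t\le k\,E_0\sum_j\delta^{(j)}<\infty.$$

*Passage from $1_B$ to every $\lambda$.* Put $\kappa'=1/(1+U)$ and

$$S^{t}=\sum_{r\ge t}(\kappa'\delta_r)\circ\theta^{-r},\qquad S=S^0.$$

The variable $S$ is $\mathcal F_0$-measurable. We have $E[1_BS]=E[\kappa'U]\le1$, so $S$ is finite on $B$. Since $\delta$ is nonincreasing, $S\circ\theta^{-t}\ge S^t$. Almost every backward orbit visits $B$, so some tail $S^t$ is finite, and hence $S<\infty$. Put $\kappa=\kappa'/(1+S)^2$. Then

$$\sum_{t\ge0}(\kappa\delta_t)\circ\theta^{-t}\le\sum_{t\ge0}\frac{S^t-S^{t+1}}{(1+S^t)^2}\le\int_0^\infty\frac{du}{(1+u)^2}=1.$$

Multiplying by $\lambda$ and using the invariance of $\mathbb P$ gives (2.3). ∎

*Proof of Theorem 1.* Consider technologies of two kinds: connected ones, and segments joining $(x,x_+)$ to $(x',x'_+)$, where $x,x'$ are stationary plans. The midpoint of a segment provides a center.

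Choose a sequence $G^i$ of such technologies that maximizes the expected dimension of $M=\sum_iM^i$, where $M^i\subset R^{2n}$ is the subspace parallel to $G^i$. The maximum exists because countably many sequences can be merged. By maximality, $M$ contains the subspace parallel to any technology of either kind.

Let $K^i,\varphi^i,\bar x^i$ be the state sets, cost bounds and centers. By the Borel–Cantelli lemma, there are constants $\mu_i>0$ with sum $1$ such that $\sum\mu_i\max_{a\in K^i}|a|<\infty$ almost surely and $\sum\mu_iE\varphi^i<\infty$. Then $G=\sum\mu_iG^i$ is a technology, by the convexity and lower semicontinuity of $f$. Its parallel subspace is $M$, and $\bar x=\sum\mu_i\bar x^i$ is a center. After each technology is translated by its center, $G$ contains $\mu_iG^i$.

Let $V$ and $N$ refer to $G$, and put $\|y\|=N(y)+N(-y)$. By Lemma 1(ii), this is a seminorm with respect to $\mathcal F_0$-measurable scalars. If $G^i$ is connected, its paths are paths of $G$ and $\gamma\le\gamma^i/\mu_i$. By Theorem 3, $\|\cdot\|$ therefore vanishes on its direction space.

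Let $\mathcal S$ be the linear span, with constant coefficients, of the differences $x-x'$ coming from the segments in the sequence. Lemma 1(iii) applies to every $y\in\mathcal S$, so $\|y\|$ is a constant. Let $\mathcal S^0=\{y\in\mathcal S:\|y\|=0\}$. Define $W(\omega)$ as the span of the direction spaces of the connected $G^i$ and of the values of a countable basis of $\mathcal S^0$. By Lemma 1(ii),

$$\|w\|=0\quad\text{for every $\mathcal F_0$-measurable } w\in W.\tag{2.6}$$

Let $e^1,\dots,e^d\in\mathcal S$ be linearly independent modulo $\mathcal S^0$. Then $\nu(z)=\|\sum z^je^j\|$ is a nonrandom norm on $R^d$. The identity $\|\sum z^je^j\|=\nu(z)$ extends to simple $\mathcal F_0$-measurable $z$ by Lemma 1(ii), and to all $\mathcal F_0$-measurable $z$ by the triangle inequality. In view of (2.6), the relation $\sum z^je^j\in W$ forces $z=0$ for any such $z$. Thus the $e^j(\omega)$ are almost surely independent modulo $W(\omega)$, and $d\le n$.

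Take $d$ maximal. Then $V=W\oplus\operatorname{span}\{e^j\}$, and $\bar x+\sum z^je^j$ belongs to $G$ for all small constant $z$. Let $\Pi^0:V\to R^d$ be the linear part of $\Pi$. We claim that

$$\Pi^0_+y'=\Pi^0y\quad\text{for all }(y,y')\in M.\tag{2.7}$$

Indeed, both sides vanish on $M^i$ when $G^i$ is connected, and $\Pi^0y$ is constant when $y\in\mathcal S$.

If $x$ is any stationary plan, the segment from $\bar x$ to $x$ shows that $(x-\bar x,x_+-\bar x_+)\in M$. Hence $x\in A$. By (2.7), $\Pi x$ is invariant and therefore constant. This proves (1.3).

Finally, $H=\{(a,b)\in G:\Pi a=0\}$ is a technology with center $\bar x$ and direction space $W$. By (2.7), paths of $G$ starting in $W$ are paths of $H$. Thus $H$ is connected, by (2.6) and Theorem 3.

Let $G'$ be any connected technology, with center $x'$. Its parallel subspace lies in $M$, so $\Pi^0_t(y_t-x'_t)$ is independent of $t$ along its plans. This quantity must vanish when $y_t-x'_t\to0$ in probability. Hence the direction space of $G'$ is contained in $W$. ∎

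## 3. Construction of the prices

For an $\mathcal F_0$-measurable $Y$, write $\Delta Y=E_0Y_+-Y$ whenever this is defined. If $Y$ is integrable, then $E\Delta Y=0$. For nonnegative $Y$ one inequality survives.

**LEMMA 2.** *If $0\le Y<\infty$ and $\Delta Y$ has an integrable majorant, then $\Delta Y$ is integrable and $E\Delta Y\ge0$.*

*Proof.* Put $h^k=\min(E_0Y_+,k)-\min(Y,k)$. Jensen's inequality and stationarity give $Eh^k\ge0$. Moreover $h^k\le\max(\Delta Y,0)$ and $h^k\to\Delta Y$. Apply Fatou's lemma. ∎

We shall use the following theorem of Bukhvalov and Lozanovskii [14]. *In $L^1$ of a finite measure, a family of norm-bounded convex sets that are closed under convergence in measure has a common point whenever every finite subfamily does.* The $R^n$-valued case follows by taking $n$ copies of the measure space.

Given a price $p$ and a technology $G$, define the surplus

$$s(a)=\max_{a'\in K}\,p\cdot(a-a')\ge0\qquad(a\in K).\tag{3.1}$$

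**THEOREM 4.** *There is an $\mathcal F_0$-measurable $p$ with the following property. For every technology $G$ whose direction space lies in $W$, there is an integrable $\mathcal F_0$-measurable $m$ with $Em\ge v$ such that*

$$E_0s_+(b)\le s(a)+E_0f(a,b)-m\quad\text{for every transition $(a,b)$ of $G$}.\tag{3.2}$$

*Proof.* We construct approximate prices, bound them along $W$, and pass to the limit.

For any technology $G$ and integer $k\ge1$, put $f^k=\max(f,-k)$ and $r_G=1+\max_{a\in K}|a|$. Let $Q(G,k)$ be the convex set of $\mathcal F_0$-measurable $q$ such that $r_Gq$ is essentially bounded and

$$E[f^k(a,b)+q\cdot a-q_+\cdot b]\ge v-1/k\quad\text{for all transitions of }G.\tag{3.3}$$

This set is nonempty. Indeed, the rescaled transitions $(a/r_G,\,b/(r_G)_+)$ form a convex, weakly compact subset of $L^2$. On it the left side of (3.3) is finite, convex and lower semicontinuous, and it is affine in $q$. Its supremum over $q$ is $+\infty$ unless $b=a_+$, in which case it is at least $v$. The minimax theorem [15] allows the minimum and the supremum to be interchanged. Note also that $Q(G,k)$ decreases as $G$ and $k$ increase.

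Let $H$ be the connected technology found in §2, with center $\bar x$, direction space $W$ and cost bound $\varphi^H$. For $q\in Q(H,1)$ put

$$\lambda=\operatorname{ess\,sup}\ \{E_0[q_+\cdot(b-\bar x_+)]-q\cdot(a-\bar x)\}\ge0,$$

where the supremum is over the transitions of $H$. Transitions can be pasted, so expectation commutes with this supremum. By (3.3),

$$E\lambda\le C:=E\varphi^H-v+1.$$

Apply Theorem 3(c) in $H$, with $x=\bar x$ and a starting point $\bar x+u$ in the relative interior of the state set. Put $Z^t=q_t\cdot(y_t-\bar x_t)$. By (2.2), $E_tZ^{t+1}-Z^t\le\delta_t\lambda_t$, and $|Z^t|$ is at most a constant times $\delta_t$. Summing over $t$ yields

$$-q\cdot u\le E_0\sum_{t\ge0}\delta_t\lambda_t.$$

By (2.3), $E[\kappa\max(-q\cdot u,0)]\le C$, where $\kappa$ does not depend on $q$. Let $u$ run through small positive $\mathcal F_0$-measurable multiples of the projections on $W$ of the $2n$ signed coordinate vectors. We obtain an $\mathcal F_0$-measurable $\bar\kappa\in(0,1]$ such that

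$$E[\bar\kappa\,|q^W|]\le2nC\quad\text{for all }q\in Q(H,1),\tag{3.4}$$

where $q^W$ is the orthogonal projection of $q$ on $W$.

For $G\supset H$ and $k\ge1$, take the closure in probability of $\{q^W:q\in Q(G,k)\}$. These sets are convex, and they are bounded in $L^1(\bar\kappa\,d\mathbb P)$ by (3.4) and Fatou's lemma. Finitely many of them always intersect, since one can take the convex hull of the technologies. Hence all of them contain a common element $p$.

Now let $G$ have direction space in $W$. Using the convex hull of $G$ and $H$, choose $q^k\in Q(G,k)$ with $(q^k)^W\to p$ almost surely. The surplus $s^k$ associated with $q^k$ and $G$ depends only on $(q^k)^W$, so $s^k\to s$ on $K$. Put

$$m^k=\operatorname{ess\,inf}\ \{E_0[f^k(a,b)-s^k_+(b)]+s^k(a)\},$$

where the infimum is over the transitions of $G$. The difference $s^k(a)-q^k\cdot a$ is a bounded variable independent of $a$, and it cancels against its shift in expectation. Hence $Em^k\ge v-1/k$.

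Relatively complete recourse now prevents any loss of value in the limit. Choose $a\in K$ with $s^k(a)=0$. By (1.1) it has a successor $b$, and $s^k_+(b)\ge0$. Therefore

$$m^k\le E_0\varphi.\tag{3.5}$$

By Fatou's lemma, $m=\limsup m^k$ is integrable and $Em\ge v$. For each transition we have

$$m^k+E_0s^k_+(b)\le s^k(a)+E_0f^k(a,b).$$

Take upper limits, using the conditional Fatou lemma on the left and monotone convergence on the right. This gives (3.2). ∎

*Proof of Theorem 2.* Take $p$ from Theorem 4. Adding a vector orthogonal to $W$ does not affect (3.2), so we may suppose that $p\cdot e^j=0$ for all $j$. Write

$$\ell(x,a,b)=E_0[f(a,b)-p_+\cdot(b-x_+)]+p\cdot(a-x).$$

Suppose first that $(a,b)$ is admissible and $\Pi a=\Pi x=z$. Take a technology that satisfies (1.4) and contains both $(a,b)$ and $(x,x_+)$. Its section at $\Pi=z$ is a technology with direction space in $W$. For this section, (3.2) shows that $p_+\cdot(b-x_+)=s_+(b)-s_+(x_+)$ is conditionally integrable and that

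$$\ell(x,a,b)\ge m+\Delta[s(x)].$$

By (3.2) and Lemma 2, $\Delta[s(x)]$ is integrable with nonnegative mean. Thus $\ell$ has an integrable minorant, and

$$E\ell(x,a,b)\ge v\quad\text{whenever }\Pi a=\Pi x.\tag{3.6}$$

It also follows that $\Delta[p\cdot(x-x')]$ is integrable for stationary plans with $\Pi x=\Pi x'$.

Next let $(a,b)$ be any admissible transition. In a technology satisfying (1.4), the variable $\max_K|\Pi|$ does not decrease under the shift, so it is constant. Hence $\Pi a$ is essentially bounded. By the last assertion of Theorem 1, there is $\eta>0$ such that

$$T(\xi)=(\bar x,\bar x_+)+\sum_j\xi^j(e^j,e^j_+)$$

is admissible for every $\mathcal F_0$-measurable $\xi$ with $|\xi|\le\eta$, with cost at most a fixed integrable $\varphi^0\ge0$. For small $\varepsilon>0$ put

$$(\tilde a,\tilde b)=\varepsilon(a,b)+(1-\varepsilon)\,T\big(-\varepsilon\Pi a/(1-\varepsilon)\big).$$

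Then $\Pi\tilde a=0$. Since $p\cdot e^j=0$,

$$p\cdot(\tilde a-\bar x)=\varepsilon\, p\cdot(a-\bar x),\qquad p_+\cdot(\tilde b-\bar x_+)=\varepsilon\, p_+\cdot(b-\bar x_+).$$

By the first case, $\ell(\bar x,a,b)$ is well defined. It has an integrable minorant, because

$$\ell(\bar x,\tilde a,\tilde b)\le\varepsilon\,\ell(\bar x,a,b)+E_0\varphi^0.$$

When $(a,b)=(x,x_+)$, the vector $\tilde a$ is a stationary plan, so $\Delta[p\cdot(x-\bar x)]$ is integrable. The identity

$$\ell(x,a,b)=\ell(\bar x,a,b)+\Delta[p\cdot(x-\bar x)]$$

now shows that $\ell$ is well defined, with an integrable negative part, for all its arguments.

For $\xi\in L^\infty(\mathcal F_0;R^d)$ define

$$\Phi(\xi)=\inf\{E\ell(x,a,b):\Pi a-\Pi x=\xi\}.$$

This function is convex, and $\Phi(0)=v$ by (3.6). The choice $x=\bar x$, $(a,b)=T(\xi)$ shows that $\Phi\le E\varphi^0$ near $0$. Hence $\Phi$ has a subgradient at $0$.

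By the Yosida–Hewitt decomposition [16], this subgradient is the sum of an integrable vector $-\rho$ and a singular functional. Singularity means that there are events $B^k\in\mathcal F_0$, increasing to $\Omega$, such that the functional vanishes on every function supported in some $B^k$. Given $x$ and $(a,b)$, replace $(a,b)$ by $(x,x_+)$ outside $B^k$. The subgradient inequality becomes

$$E\big[1_{B^k}\{\ell(x,a,b)+\rho\cdot(\Pi a-\Pi x)\}\big]+E\big[1_{\Omega\setminus B^k}f(x,x_+)\big]\ge v.$$

Letting $k\to\infty$ gives $L(x,a,b;p,\rho)\ge v$. ∎

## 4. Analysis of the optimality conditions

We first put Theorem 2 in Kuhn–Tucker form.

**COROLLARY 2A.** *A stationary plan $x^*$ solves $\mathbf P$ if and only if there is a multiplier pair $(p,\rho)$ with the following two properties.*

(a) *For every admissible transition, almost surely,*

$$E_0[f(a,b)-p_+\cdot(b-x^*_+)]+p\cdot(a-x^*)+\rho\cdot(\Pi a-\Pi x^*)\ge E_0f(x^*,x^*_+).$$

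(b) *For every stationary plan $x$,*

$$E\Delta[p\cdot(x-x^*)]\ge (E\rho)\cdot(\Pi x-\Pi x^*).$$

*Proof.* Let $x^*$ solve $\mathbf P$ and let $(p,\rho)$ solve $\mathbf D$. Paste $(a,b)$ with $(x^*,x^*_+)$ along an arbitrary event in $\mathcal F_0$. The inequality $L(x^*,\cdot,\cdot;p,\rho)\ge v$ then gives (a). The inequality $L(x,x^*,x^*_+;p,\rho)\ge v$ is (b). Conversely, take $(a,b)=(x,x_+)$ in (a), integrate, and use (b). This gives $F(x)\ge F(x^*)$. ∎

When $p\cdot(x-x^*)$ is integrable, the left side of (b) is zero. Condition (b) is then a finite-dimensional normality condition on $E\rho$, like the first-stage condition in [1].

**PROPOSITION.** *Suppose a technology $G$ and a stationary plan $x$ satisfy $(x,x_+)\in\operatorname{int}G$ almost surely. Then $G$ is connected, $W=R^n$ and $d=0$.*

*Proof.* Translate so that $x=0$. For some constant $\varepsilon\in(0,1)$, the event $\{\varepsilon K\times\{0\}\subset G\}$ has positive probability. From any point of $\varepsilon K$, move within $\varepsilon G_t$ until the shifted event occurs. Then move to $0$ and stay there. Thus $N=0$, and Theorem 3 applies. ∎

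**COROLLARY 4A.** *Suppose $G=\operatorname{dom}f$ is a connected technology. Then, with $s$ given by* (3.1),

$$\inf\mathbf P=\max_p\ E\Big[\operatorname*{ess\,inf}_{(a,b)}\{E_0[f(a,b)-s_+(b)]+s(a)\}\Big],\tag{4.1}$$

*where $p$ ranges over all $\mathcal F_0$-measurable vectors and $(a,b)$ over all transitions of $G$. If $G$ contains a ball of constant radius $r>0$ about some $(x,x_+)$, the maximum is attained by an integrable $p$.*

*Proof.* Denote the essential infimum by $m$. As in (3.5), $m\le E_0\varphi$. If $Em>-\infty$, then for every stationary plan we have $\Delta[s(x)]\le E_0f(x,x_+)-m$, and Lemma 2 gives $F(x)\ge Em$. Theorem 4 provides a price with $Em\ge v$.

For the last assertion, define $\lambda$ as in the proof of Theorem 4, with $G,x$ in place of $H,\bar x$. For $q\in Q(G,1)$, the transitions $(x+u,x_+)$ with $|u|\le r$ give $r|q|\le\lambda$. So $Q(G,1)$ is bounded in $L^1$. Since $W=R^n$, the price $p$ is an almost sure limit of elements of this set, and Fatou's lemma applies. ∎

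The last assertion is a price theorem of the classical kind, without free disposal. The next corollary relates $\mathbf P$ to plans with a prescribed initial state.

**COROLLARY 4B.** *Let a solution $x^*$ of $\mathbf P$ belong to a connected technology $G$. Every $\mathcal F_0$-measurable $a\in\operatorname{ri}K$ starts a plan of $G$ with*

$$E_0\sum_{t\ge0}\max\{f_t(y_t,y_{t+1})-f_t(x^*_t,x^*_{t+1}),\,0\}<\infty.$$

*For every plan of $G$, the averages $T^{-1}E_0\sum_{t<T}f_t(y_t,y_{t+1})$ are bounded below by variables that converge in probability to $\inf\mathbf P$.*

*Proof.* Use Theorem 3(c) with $x=x^*$. The $t$th summand is at most $\delta_t\lambda_t$, where $\lambda=\varphi-f(x^*,x^*_+)$, and (2.3) applies. For the second assertion, summing the shifts of (3.2) gives the lower bound $T^{-1}\big(E_0\sum_{t<T}m_t-s(y_0)\big)$. By the mean ergodic theorem this converges in probability to $Em$. Lemma 2, applied to $s(x^*)$, gives $Em\le v$, so $Em=v$. ∎

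The following examples account for the form of Theorem 2. In each, $f=+\infty$ outside the stated constraints.

*Example 1. The multiplier $\rho$ is needed.* Let the $c_t$ be independent fair signs, and let $\mathcal F_0=\mathcal F$, so that there is perfect foresight. Put

$$f(a,b)=\tfrac12a^2+ca,\qquad -1\le a\le b\le1.$$

The state can only increase. Hence stationary plans are constant, $W=\{0\}$, and we may take $\Pi a=a$. The optimal plan is $0$. Condition (a) says that $c+p-p_++\rho=0$, and Corollary 2A is satisfied with $p=0$, $\rho=-c$. If $\rho=0$ were possible, the sums $\sum_{t<T}c_t=p_T-p_0$ would be bounded in probability. This contradicts the central limit theorem.

*Example 2. The price need not be integrable.* Keep perfect foresight. Let a stationary renewal process divide time into blocks whose lengths $J$ are even, with $EJ<\infty$ and $EJ^2=\infty$. Let $c=1$ on the first half of each block and $c=-1$ on the second half. Take $f(a,b)=\frac12a^2+ca$ for $|a|,|b|\le1$, and require $b=a$ except at the last time of a block.

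The domain is a connected technology with $K=[-1,1]$, so $d=0$. The optimal plan is $0$. Condition (a) forces $p=0$ at the start of each block and $p_+=p+c$ throughout. The sum of $p$ over a block is $J^2/4$. Hence $Ep=EJ^2/(4EJ)=\infty$, although the costs and the states are bounded.

*Example 3. The induced constraints are needed.* This is a stationary variant of Example 2 in [1]. Let the $\sigma_t$ be independent and uniform on $[0,1]$, with their natural filtration. For $a=(u,h)$ and $b=(u',h')$ put

$$f(a,b)=u,\qquad 0\le u\le2,\quad 0\le h\le2,\quad h'=u-\sigma_+.$$

The induced constraint is $u\ge1$, and the optimal plan is $(1,1-\sigma)$. Restricting $u$ and $u'$ to $[1,2]$ gives a connected technology with $K=[1,2]\times[0,2]$, so $d=0$. Suppose (a) held for all adapted pairs of finite cost. Varying $u'$ and $h$ would give $p=0$, and then $u=0$ would violate (a).

The restriction to $A$ is needed even without randomness. Take $f(a,b)=-\sqrt a$ on $0\le2b\le a\le1$. The only stationary plan is $0$, and $A=\{0\}$. No price satisfies (a) for all the pairs $(a,0)$.

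*Example 4. Condition* (b) *is needed.* Let the $\xi_t$ be independent and equal to $0$ or $2$ with equal probability, with their natural filtration. The series $p=\xi_0+\xi_0\xi_{-1}+\cdots$ is almost surely finite. Since $p_+=\xi_1(1+p)$, we have $\Delta p=1$. Take $f(a,b)=a$ on $0\le a=b\le1$. With this price and $\rho=0$, the worst stationary plan, $x=1$, satisfies (a) with equality.

## 5. Conclusion

In the two-stage theory of [1], strict feasibility produces a multiplier and relatively complete recourse makes it integrable. In the stationary problem, recourse within a technology contributes to both steps. It allows a deviation to be frozen until conditions favor its correction, which leads to the estimate (2.3) and to the compactness of approximate prices. It also gives the bound (3.5), which allows passage to the limit in probability without loss of value.

The deviations between stationary plans that cannot be corrected are rigid. Modulo $W$ they form a space of dimension at most $n$, and their coordinates are nonrandom. A stationary convex program with finite value therefore contains a finite-dimensional first stage, whether or not one appears in its formulation. The multiplier $\rho$ prices the requirement that this first stage be chosen independently of the environment.

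We have not addressed the existence of an optimal plan, which needs a growth or compactness condition. Nor have we given a procedure for computing $W$ and $\Pi$, which, like the induced constraints of [1], may be hard to identify. The Proposition and Corollary 4A describe broad cases in which this computation is unnecessary.
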